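# Mirror Statistics Without Masking: Stable Scores, the Factor 3/2, and the log log N Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The mirror filter of Barber and Candès controls the false discovery rate (FDR) when its scores are fitted without reading the signs that it counts. Hiding the signs wastes information, especially when each hypothesis has few null draws. We study scores fitted on all the data by a stable learner, one whose output moves by at most $\eta$, relative to the spread of the scores, when one observation changes. We assume nothing about the number of discoveries, the behavior of the cutoff, or the accuracy of the fit. With $N$ hypotheses, the worst-case excess FDR, averaged over target levels, vanishes if and only if $\eta\log\log N\to0$. At a prescribed level $\tau$ the excess persists: throughout the range $1/N\ll\eta\ll1/\log\log N$, the worst-case FDR converges to a limit that we characterize. This limit is at most $3\tau/2$, and the factor $3/2$ is optimal. Slightly randomizing the level removes the factor. If $\eta\log\log N\to\infty$, the FDR can tend to one, even with leave-one-out scores.

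## 1 Introduction

Picture a laboratory that screens $N$ related hypotheses and can afford only a few reference draws for each. It fits a model of where signals lie, ranks the hypotheses by that model, and estimates its false discoveries by counting observations that point the wrong way. The guarantee for this procedure requires hiding each observation's direction from the fit. Perets and Mannor [1] show that such masking can discard more than half of the information, and all of it when there is one draw per hypothesis. They therefore fit on the raw counts and appeal to the stability of their estimator. Their bound needs a further hypothesis, that the cutoff or the ranking is itself stable, and they leave its removal open.

Three difficulties arise. First, the number of discoveries can be anything from $0$ to $N$, whereas generalization bounds for stable learners control counts only up to errors proportional to $N$. Second, the cutoff is discontinuous: a tiny change of the scores can turn ten discoveries into ten thousand. Third, the filter scans all thresholds, so overfitting at a single scale is enough to mislead it.

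We show that the first difficulty can be overcome, and we determine what the other two cost. Writing $\eta$ for the stability of the learner, the worst case as $N\to\infty$ is as follows.

| Stability | FDR at a prescribed level $\tau$ | Excess FDR averaged over levels |
|---|---|---|
| $1/N\ll\eta\ll1/\log\log N$ | tends to $\tau+\kappa(\tau)$ | tends to $0$ |
| $\eta\asymp1/\log\log N$ | at least $\tau+\kappa(\tau)-o(1)$ | bounded away from $0$ |
| $\eta\gg1/\log\log N$ | tends to $1$ | bounded away from $0$ |

Here $\kappa(\tau)\le\tau/2$, and $\kappa(\tau)/\tau\to1/2$ as $\tau\to0$. At $\tau=0.1$ the limit in the first row lies between $0.14$ and $0.15$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the FDR bound and applies it to the kernel estimator of [1]. Section 5 gives the matching lower bounds, and Section 6 lists limitations. Complete proofs are in the appendices.

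## 2 Preliminary Definitions and Related Works

The **false discovery proportion (FDP)** is $V/\max(R,1)$, where $V$ of the $R$ rejected hypotheses are null. The **FDR** is its expectation. The **mirror filter** [3] controls the FDR when the null signs are independent fair coins given the scores and the non-null signs.

**Learned scores.** Exactly valid methods usually withhold information from the learner, by masking [5, 6, 8] or by splitting [7, 9]. Ignatiadis and Huber [9] also show that leave-one-out weights can inflate the FDR of the Benjamini–Hochberg procedure. Li and Barber [10] allow in-sample weights and bound the excess by the Rademacher complexity of the weight class. Barber, Candès and Samworth [4] require each null sign to remain nearly fair given all other statistics. Stability does not imply this, since a sign can be revealed through small changes to many scores.

The closest works are [1, 2], which propose single-flip stability as a substitute for masking. In [1], a flip displaces the scores by $\delta$, and the excess is $O(\delta)$ under threshold or ranking stability. We assume neither, and show that the answer then has a different form.

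**Algorithmic stability.** Generalization bounds under uniform stability were developed in [11, 12, 13]. Nguyen-Cung and Nguyen [14] removed their last logarithmic factor, and Dewasurendra [15] showed that the resulting tail is attained. Our Lemma 2 is a localized counterpart of [14], with error proportional to the mass of the rejection region. We claim the localization, and no priority for removing the logarithm.

**Borrowed tools.** We use correlated rejection sampling [17], a ghost sample [18], the run-length argument of He et al. [16], and random padded partitions [19]. Turning a rare feature of the data into a stable perturbation by means of a ramp is an idea from [15].

## 3 Problem Setup and Methods

Throughout, $N\ge16$, $\tau\in(0,1)$, and $d(x,y)$ is Hamming distance. We condition on the locations and on which hypotheses are null. The other hypotheses are called signals.

**Observation layer.** The observations $X_1,\dots,X_N$ are independent. Each $X_i$ has law $\mu_i$ on a standard Borel space $\mathcal X_i$ and determines a sign $S_i\in\{\pm1\}$.

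**Scoring layer.** A learner maps a data set $x$ to functions $f_i^x:\mathcal X_i\to\mathbb R$, jointly measurable in $x$ and their argument. The score of hypothesis $i$ is $T_i=f_i^X(X_i)$, and small scores are significant. Write $F_i^x(t)=\mu_i\{f_i^x\le t\}$ for the score distribution of a fresh observation.

**Decision layer.** Let
$$R(t)=\#\{i:T_i\le t,\ S_i=+1\},\qquad A(t)=\#\{i:T_i\le t,\ S_i=-1\}.$$
A threshold $t$ is *admissible* if $1+A(t)\le\tau R(t)$. The filter rejects the largest set $\{i:T_i\le t,\ S_i=+1\}$ with $t$ admissible, and rejects nothing if there is no such $t$. Its FDR is denoted $\mathrm{FDR}(\tau)$.

**Assumption 1 (Symmetry on fresh data).** For every fixed $x$ and null $i$, the sign $S_i$ is fair and independent of $f_i^x(X_i)$.

**Assumption 2 (Stability).** For all $x,y$, $\ \sup_{i,z}|f_i^x(z)-f_i^y(z)|\le\eta\,d(x,y)$.

**Assumption 3 (Spread).** For all $x,i,t$ and $h\ge0$, $\ F_i^x(t+h)\le e^hF_i^x(t)$.

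Assumption 3 excludes atoms and fixes the unit in which $\eta$ is measured. An *instance* consists of the labels, the laws and the learner. We write $\mathcal C(N,\eta)$ for the instances satisfying all three assumptions.

### 3.1 The continuous case

Let the $P_i$ be independent p-values, uniform for nulls and with nonincreasing densities for signals. Put $S_i=+1$ when $P_i<1/2$, and
$$T_i=2\log\frac{\min(P_i,1-P_i)}{w_i(P)},$$
with positive weights fitted on all the p-values. If $G$ is the distribution function of $\min(P_i,1-P_i)$, monotonicity of the density gives $pG'(p)\le2G(p)$, which is Assumption 3. Assumption 2 holds if changing one p-value moves each $\log w_i$ by at most $\eta/2$. This case involves no added noise.

### 3.2 The count case

In [1], hypothesis $i$ is compared with $m_i$ null draws, of which $k_i$ are at least as extreme as its statistic. Under the null, $k_i$ is uniform on $\{0,\dots,m_i\}$. Put $S_i=+1$ if $k_i<m_i/2$ and $S_i=-1$ if $k_i>m_i/2$, breaking ties by a fair coin. Let $\breve k_i=\min(k_i,m_i-k_i)$. We use the *dithered* score
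$$T_i=\sigma^{-1}\operatorname{logit}\widehat{\mathrm{lfdr}}_i(\breve k_i)+\log U_i.\tag{1}$$
Here $\widehat{\mathrm{lfdr}}_i$ is the fitted local false discovery rate, and the $U_i$ are independent uniforms, included in $X_i$.

Assumptions 1 and 3 hold for every fit, because $F_i^x$ is a mixture of functions $\min(1,e^{t-c})$. The dither reverses two hypotheses whose log-odds differ by $g$ with probability $\frac12e^{-g/\sigma}$, and we will be able to take $\sigma\to0$. As in [3], each hypothesis is counted once, at its folded score. Rule 2 of [1] uses the same counts at every threshold below the larger of each hypothesis's two scores.

With a dither, one may condition on everything except the null signs and the $U_i$. The signals may then be dependent, and Assumption 2 is needed only for flips of null signs. Our results therefore also cover re-ranked knockoff statistics and target–decoy competition.

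The kernel estimator of [1] is $\hat\alpha=\bar\alpha+\hat g$, where $\hat g$ minimizes
$$-\sum_i\log\big[\alpha_iP_{0,i}+(1-\alpha_i)P_{1,i}\big]+\lambda\|g\|_{\mathcal H}^2,\qquad\alpha_i=\bar\alpha+g(\mathrm{loc}_i).\tag{2}$$
The terms $P_{0,i}$ and $P_{1,i}$ are the probabilities of $k_i$ under the uniform law and under a Beta–Binomial law with shapes $a<1<b$. The fitted log-odds at a count $k$ are $\operatorname{logit}\hat\alpha_i+\log(P_0/P_1)(k)$.

We take a kernel with diagonal at most one and impose $\alpha_i\in[c_0,1-c_0]$ as a hard constraint. We hold $a$, $b$ and $\bar\alpha\in(c_0,1-c_0)$ fixed. A constant component in the kernel lets the global null rate be learned.

Some condition like Assumption 3 is necessary, even for this estimator.

**Proposition 1.** Use (2) with the identity kernel and $m_i=1$, and omit the dither. If all hypotheses are null, then $\mathrm{FDR}(\tau)\to1$ as $N\to\infty$, however large $\lambda$ is.

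## 4 The Unmasked Rule and FDR Control

A *fixed list* is a finite ordered list in which each entry is either a null with an independent fair sign or a signal with a deterministic sign. On a fixed list the filter has $\mathbb E\,\mathrm{FDP}\le\tau$. The cost of unmasking is determined by how far the FDP can overshoot $\tau$.

**Definition 1 (Overshoot).** $\kappa(\tau)=\sup\mathbb E(\mathrm{FDP}-\tau)_+$, where the supremum is over fixed lists.

**Proposition 2.** We have $\kappa(\tau)\le\tau/2$ and $\lim_{\tau\to0}\kappa(\tau)/\tau=1/2$. Also, $\kappa(0.1)>0.04$.

**Theorem 1 (FDR under stability).** Let $\varepsilon=\eta\log\log N+\eta^{1/10}$. There is an absolute constant $C$ with the following property. For every instance in $\mathcal C(N,\eta)$ there is a random variable $\tau_*$, not depending on $\tau$, such that for all $\tau\in(0,1)$,
$$\mathrm{FDR}(\tau)\le\tau+\kappa(\tau)\Pr\big(|\tau_*-\tau|\le C\varepsilon\big)+C\varepsilon.\tag{3}$$
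Consequently,
$$\mathrm{FDR}(\tau)\le\tfrac32\tau+C\varepsilon\qquad\text{and}\qquad\int_0^1\big(\mathrm{FDR}(\tau)-\tau\big)_+\,d\tau\le2C\varepsilon.\tag{4}$$

The variable $\tau_*$ is the critical level at which large rejection sets become admissible. The middle term of (3) accounts for the jumps of the cutoff that [1] excludes by hypothesis. They matter only when the target is close to $\tau_*$, and a random target rarely is.

**Corollary 1 (Exact control).** Suppose $\vartheta=\sqrt{C\varepsilon}<\tau/2$. Run the filter at a level drawn uniformly from $[\tau-2\vartheta,\tau]$, independently of the data. Its FDR is at most $\tau$.

Indeed, the mean level is $\tau-\vartheta$, and by (4) the mean excess is at most $2C\varepsilon/(2\vartheta)=\vartheta$.

**Corollary 2 (The kernel plug-in).** The scores (1), fitted by (2) on the raw counts, satisfy Assumptions 1–3 with $\eta=2/(c_0^2\lambda\sigma)$. Hence Theorem 1 and Corollary 1 apply with $\varepsilon\to0$ whenever $\lambda\sigma/\log\log N\to\infty$.

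This holds for all locations, all budgets $m_i$, all true alternatives and any number of signals.

*Proof walkthrough.* We cut the ranking at the point that admits $K$ fresh observations in expectation, with $K$ large but much smaller than $1/\eta$.

Beyond the cut, all counts are close to their fresh-data expectations in relative terms. At mass $k$, a relative error $\xi$ has probability at most $5\exp(-c\min\{\xi^2k,\xi/\eta\})$. The second term in the minimum does not improve with $k$. A union bound over roughly $\log N$ scales therefore produces the term $\eta\log\log N$.

Before the cut, there are too few observations for concentration. We instead exchange those observations with a ghost sample. Only $O(K)$ coordinates change, so the fit barely moves, and the top of the ranking behaves like a fixed list.

Each part thus has FDR at most about $\tau$. But the choice between the parts can depend on whether the top of the ranking happened to be bad. This is possible only when $\tau$ is near $\tau_*$, and it costs at most $\kappa(\tau)$. Appendices A and B give the proof.

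## 5 The Limits of Stability

Call a learner *leave-one-out* if $f_i^x$ does not depend on $x_i$. Both lower bounds use such learners. In particular, invariance of each score to its own sign does not give the exact control suggested in [1]. In this section $\eta=\eta_N$ and $N\to\infty$.

**Theorem 2 (The overshoot is attained).** Fix $\tau$. If $\eta N\to\infty$, there are leave-one-out instances in $\mathcal C(N,\eta)$ with
$$\liminf\mathrm{FDR}(\tau)\ge\tau+\kappa(\tau).$$

The construction places a large, barely admissible rejection set behind a short fixed list. When the short list has FDP above $\tau$, the learner makes the large set inadmissible. Otherwise it lets the large set through. The resulting FDP is approximately the larger of the two.

**Theorem 3 (The iterated logarithm is necessary).** For each $a>0$ there is $\Lambda(a)>1$, with $\Lambda(a)\to\infty$ as $a\to\infty$, such that the following holds. If $\eta\log\log N\ge a$ and $\phi\in(0,1]$ is fixed, there are leave-one-out instances in $\mathcal C(N,\eta)$ with
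$$\liminf_{N\to\infty}\ \inf_{\phi/\Lambda(a)\le\tau<1}\mathrm{FDR}(\tau)\ge\phi.$$
For $\phi=1$, all hypotheses are null.

Here a stable learner separates the signs within a block of any size with probability $e^{-O(1/\eta)}$. Blocks of geometrically growing size give it about $\log N$ attempts, and one success is enough. Together, Theorems 1–3 give the following.

**Corollary 3.** Take suprema over $\mathcal C(N,\eta)$.

1. $\sup\int_0^1(\mathrm{FDR}(\tau)-\tau)_+\,d\tau\to0$ if and only if $\eta\log\log N\to0$.
2. If $\eta N\to\infty$ and $\eta\log\log N\to0$, then $\sup\mathrm{FDR}(\tau)\to\tau+\kappa(\tau)$ for every $\tau$.
3. If $\eta\log\log N\to\infty$, then $\sup\mathrm{FDR}(\tau)\to1$ for every $\tau$.

## 6 Conclusions and Limitations

Stability of order $o(1/\log\log N)$ can replace masking, however few discoveries there are, and no weaker order suffices. What remains is a factor of at most $3/2$, confined to a vanishing set of target levels.

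**Limitations.** (1) Our constants are far too large for numerical calibration, and the exponent $1/10$ is not optimized. (2) The learners in Theorems 2 and 3 are adversarial. We do not claim that the kernel estimator attains these bounds. (3) We do not determine the exact worst case when $\eta\asymp1/\log\log N$ or when $\eta=O(1/N)$. (4) We assume independent nulls and fixed budgets $m_i$, so adaptive allocation is not covered.

## Appendix A. Concentration at Every Scale

### A.1 Likelihood ratios chosen by the data

A product of fixed likelihood ratios has mean one. The next lemma bounds the mean when the ratios depend weakly on the sample. All objects are assumed jointly measurable.

**Lemma 1.** Let $Z_1,\dots,Z_p$ be independent with laws $\nu_1,\dots,\nu_p$. For each $z=(z_1,\dots,z_p)$, let $w_l^z$ be a $[0,1]$-valued function on the $l$-th coordinate space, with $\bar w_l^z=\int w_l^z\,d\nu_l>0$. Suppose there are sets $B_{l,r}^z$, for $1\le r\le p$, such that

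- $\{w_l^y>w_l^z\}\subseteq B_{l,r}^z$ whenever $d(y,z)\le r$;
- the numbers $q_{l,r}^z=(\bar w_l^z)^{-1}\int_{B_{l,r}^z}(1-w_l^z)\,d\nu_l$ satisfy $\sum_lq_{l,r}^z\le r/32$.

Then $L(z)=\prod_lw_l^z(z_l)/\bar w_l^z$ satisfies $\mathbb EL(Z)\le2$.

*Proof.* For each $l$ take an independent stream $(\zeta_{l,j},U_{l,j})_{j\ge1}$ of i.i.d. pairs with law $\nu_l\otimes\mathrm{Unif}(0,1)$. For $J\in\mathbb N^p$ put $z(J)=(\zeta_{l,J_l})_{l\le p}$.

Call $J$ *consistent* if, for every $l$, $J_l$ is the first $j$ with $U_{l,j}\le w_l^{z(J)}(\zeta_{l,j})$. Say that stream $l$ has an *$r$-hit* if $\zeta_{l,j}\in B_{l,r}^{z(J)}$ for some $j<J_l$. Call $J$ *crowded* if, for some $r$, at least $r/2$ streams have an $r$-hit.

**Step 1: At most one $J$ is consistent and not crowded.** Suppose consistent $J,J'$ differ in $r\ge1$ places. After exchanging their roles if necessary, $J'_l<J_l$ for at least $r/2$ values of $l$. For each such $l$, with $j=J'_l$,
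$$w_l^{z(J)}(\zeta_{l,j})<U_{l,j}\le w_l^{z(J')}(\zeta_{l,j}).$$
Since $d(z(J),z(J'))\le r$, this is an $r$-hit. Thus $J$ is crowded.

**Step 2: Counting.** For each $J$, the vector $z(J)$ has the law of $Z$. Given $z(J)=z$, the probability that $J$ is consistent is
$$\prod_l(1-\bar w_l^z)^{J_l-1}w_l^z(z_l).$$
The sum of these probabilities over $J$ is $L(z)$.

Requiring an $r$-hit in stream $l$ replaces $(1-\bar w_l^z)^{J_l-1}$ by at most
$$(J_l-1)\,q_{l,r}^z\,\bar w_l^z\,(1-\bar w_l^z)^{J_l-2}.$$
This sums over $J_l$ to $q_{l,r}^z/\bar w_l^z$, so it multiplies the total by $q_{l,r}^z$. Put $s=\lceil r/2\rceil$. A union bound over sets of $s$ streams shows that consistent vectors with at least $s$ streams having an $r$-hit contribute at most
$$L(z)\frac{(r/32)^s}{s!}\le L(z)(e/16)^s.$$
Each $s$ arises from at most two values of $r$, and $2\sum_{s\ge1}(e/16)^s<1/2$. The expected number of consistent, uncrowded vectors is therefore at least $\mathbb EL(Z)/2$. Step 1 bounds it by one. ∎

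### A.2 A relative deviation bound

Define the *mass* $n^x(t)=\sum_iF_i^x(t)$. By Assumption 3 it is continuous, and
$$n^x(t+h)\le e^hn^x(t)\qquad(h\ge0).\tag{5}$$
For $0<k<N$, let $t_k(x)$ be the smallest $t$ with $n^x(t)=k$. For $k\ge N$, put $t_k(x)=\infty$.

If $d(x,y)\le r$, Assumption 2 gives $n^y(t+\eta r)\ge n^x(t)$ for all $t$. Hence, for $k<N$,
$$|t_k(x)-t_k(y)|\le\eta r.\tag{6}$$

**Lemma 2.** Fix measurable sets $E_i\subseteq\mathcal X_i$, a number $k\ge1$ and $\xi\in(0,1]$. Put
$$\Gamma_i(x)=E_i\cap\{f_i^x\le t_k(x)\},\qquad G=\#\{i:X_i\in\Gamma_i(X)\},\qquad g(x)=\sum_i\mu_i(\Gamma_i(x)).$$
Then
$$\Pr\big(|G-g(X)|\ge\xi k\big)\le5\exp\Big(-\tfrac1{2000}\min\{\xi^2k,\ \xi/\eta\}\Big).$$

*Proof.* Note that $g\le k$. If $k<N$ and $d(x,y)\le r$, Assumption 2 and (6) give
$$\begin{aligned}\Gamma_i(x)\setminus\Gamma_i(y)&\subseteq\{t_k(x)-2\eta r<f_i^x\le t_k(x)\},\\ \Gamma_i(y)\setminus\Gamma_i(x)&\subseteq\{t_k(x)<f_i^x\le t_k(x)+2\eta r\}.\end{aligned}$$
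Call the right-hand sides the inner and outer shells of radius $r$. By (5), their masses summed over $i$ are at most $2\eta kr$ and $k(e^{2\eta r}-1)$, respectively. If $k\ge N$, the regions do not depend on $x$ and we take the shells to be empty.

**Step 1: Lower tail.** Let $a=\min\{\xi,1/(128\eta k)\}$. Apply Lemma 1 to $Z=X$, with $w_i^x=\exp(-a\mathbf 1_{\Gamma_i(x)})$ and the inner shells. Its condition holds because
$$\sum_iq_{i,r}^x\le(e^a-1)\,2\eta kr\le4a\eta kr\le r/32.$$
Since $\bar w_i^x\le\exp\{-(1-e^{-a})\mu_i(\Gamma_i(x))\}$,
$$L(X)\ge\exp\{a(g(X)-G)-a^2k/2\}.$$
Markov's inequality gives $\Pr(g(X)-G\ge\xi k)\le2e^{-a\xi k/2}$.

**Step 2: A factorial moment.** Outer shells grow exponentially with $r$, so we apply Lemma 1 to only a few variables. First append $\lceil k\rceil$ dummy coordinates whose regions are their whole spaces. This leaves $G-g$ and the shells unchanged, and ensures $k\le g\le3k$. Put
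$$p=\big\lfloor\min\{\xi k/2,\ 1/(256\eta)\}\big\rfloor.$$
We claim that
$$\mathbb E\,\frac{G(G-1)\cdots(G-p+1)}{g(X)^p}\le2.\tag{7}$$
This is trivial if $p=0$, so assume $p\ge1$.

Let $\Omega$ be the disjoint union of the coordinate spaces, with measure $\mu=\sum_i\mu_i$, and let $\Gamma(x)\subseteq\Omega$ be the union of the $\Gamma_i(x)$. For $\omega\in\Omega^p$, obtain $x[\omega]$ by writing $\omega_1,\dots,\omega_p$ in turn into the coordinates of $x$ to which they belong.

Expand the numerator of (7) as a sum over tuples of distinct indices, and resample those coordinates. Dropping the requirement that the indices be distinct bounds the left side of (7) by
$$\mathbb E\int_{\Omega^p}\prod_{l=1}^p\frac{\mathbf 1\{\omega_l\in\Gamma(X[\omega])\}}{g(X[\omega])}\,d\mu^{\otimes p}(\omega).$$

Fix $X=x$. The integral is $\mathbb EL(Z)$ in Lemma 1, with $\nu_l=\mu/\mu(\Omega)$ and $w_l^\omega=\mathbf 1_{\Gamma(x[\omega])}$. Changing $r$ entries of $\omega$ changes at most $2r$ coordinates of $x[\omega]$. We may therefore use outer shells of radius $2r$, whose mass is at most $k(e^{4\eta r}-1)\le8\eta kr$ for $r\le p$. As $g\ge k$,
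$$\sum_lq_{l,r}^\omega\le8\eta pr\le r/32.$$
This proves (7).

**Step 3: Upper tail.** If $G-g(X)\ge\xi k$, each of the $p$ factors in (7) is at least $1+\xi/6\ge e^{\xi/7}$. This event therefore has probability at most
$$2e^{-\xi p/7}\le3\exp\big(-\min\{\xi^2k/14,\ \xi/(1792\eta)\}\big).$$
Adding the two tails proves the lemma. ∎

## Appendix B. Proofs for FDR Control

### B.1 Fixed lists (Proposition 2)

Extend the null signs of the list to an infinite fair sequence. Let $G$ be the number of positive signs before the first negative one. Then $\mathbb EG=1$ and $\mathbb E(G-1)_+=1/2$.

Let $V_j$ and $\tilde V_j$ count positive and negative signs among the first $j$ nulls. Let $\mathcal F_j$ be generated by $V_j$ and all later null signs. Given $\mathcal F_j$, the negative signs divide the $V_j$ positive ones into $\tilde V_j+1$ runs with exchangeable lengths. Thus
$$\frac{V_j}{1+\tilde V_j}\le\mathbb E[G\mid\mathcal F_j].$$

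Let $J$ be the number of nulls in the longest admissible prefix, or $0$ if there is none. Admissibility of a prefix containing at least $j$ nulls is determined by $\mathcal F_j$, so $\{J=j\}\in\mathcal F_j$. On this event,
$$\mathrm{FDP}\le\tau\frac{V_j}{1+\tilde V_j}\le\tau\,\mathbb E[G\mid\mathcal F_j].$$
Summing over $j$ and using Jensen's inequality gives
$$\mathbb E\,\mathrm{FDP}\le\tau,\qquad\mathbb E(\mathrm{FDP}-\tau)_+\le\tau/2.\tag{8}$$

For the lower bounds, take $s$ positive signals followed by nulls, and let the number of nulls tend to infinity. When $s+G\ge1/\tau$, the prefix ending with the first run is admissible, and longer prefixes add only nulls. Hence
$$\kappa(\tau)\ge\mathbb E\Big[\Big(\frac G{G+s}-\tau\Big)_+\mathbf 1\{s+G\ge1/\tau\}\Big].$$
With $s=\lceil1/\tau\rceil$, Fatou's lemma gives $\liminf_{\tau\to0}\kappa(\tau)/\tau\ge1/2$. With $\tau=0.1$ and $s=8$, the terms $G=2,\dots,9$ sum to more than $0.04$. ∎

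### B.2 Proof of Theorem 1

Put $\xi=2000\varepsilon$ and $K=\xi^{-3}$. We may assume $\xi\le1/28$, since otherwise (3) is trivial for large $C$. Note that $\eta\le\xi^{10}$. All implied constants below are absolute.

**Step 1: Counts beyond the cut.** Let $V(t)$ and $\tilde V(t)$ count the positive and negative nulls with score at most $t$. Each of $V$, $\tilde V$, $A$ and $A+R$ has the form
$$H(t)=\#\{i:X_i\in E_i,\ T_i\le t\}.$$
Its fresh-data counterpart is $\bar H^x(t)=\sum_i\mu_i(E_i\cap\{f_i^x\le t\})$. Let $\mathcal E$ be the event that, for all four counts,
$$|H(t)-\bar H^X(t)|\le3\xi\,n^X(t)\qquad\text{for all real }t\ge t_K(X).\tag{9}$$

Apply Lemma 2 at $k_j=K(1+\xi)^j$, from $j=0$ up to the first $j$ with $k_j\ge N$. Suppose each deviation is at most $\xi k_j$. Between $t_{k_j}$ and $t_{k_{j+1}}$, the function $\bar H^X$ increases by at most $\xi k_j$, and $n^X\ge k_j$. Monotonicity then gives (9).

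There are at most $4\xi^{-1}\log N$ levels, and $\xi^2k_j\ge\xi^{-1}+j$. Also, $\xi/(2000\eta)=\log\log N+\eta^{-9/10}$. Therefore
$$\Pr(\mathcal E^c)\le20\sum_{j\ge0}e^{-(\xi^{-1}+j)/2000}+80\,\xi^{-1}e^{-\eta^{-9/10}}=O(\xi).$$

**Step 2: Where the filter stops.** Put $q=\tau/(1+\tau)<1/2$ and
$$Q(x)=\inf_{t\ge t_K(x)}\frac{\bar A^x(t)}{n^x(t)},$$
with $Q=1$ if $K\ge N$. On $\mathcal E$ we have three facts, in which $n=n^X(t)$.

- *If some $t\ge t_K(X)$ is admissible, then $Q(X)\le q+6\xi$.* Admissibility gives $A\le q(A+R)$, so $\bar A^X\le q(1+3\xi)n+3\xi n$.
- *At any such $t$, the FDP is at most $\tau+24\xi$.* By Assumption 1, $V$ and $\tilde V$ have the same fresh-data counterpart. So $V\le\tilde V+6\xi n\le\tau R+6\xi n$. Moreover, $R\ge(A+R)/2\ge n/4$.
- *If $Q(X)<q-6\xi$, then such a $t$ exists.* Choose $t\ge t_K(X)$ with $\bar A^X<(q-6\xi)n$. Since $\xi n\ge\xi K\ge1$, we get $1+A\le(q-2\xi)n\le q(A+R)$, which implies admissibility.

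Let $\varphi(x)$ be the FDP on data $x$ when thresholds are restricted to $t\le t_K(x)$. If no $t\ge t_K(X)$ is admissible, the actual FDP equals $\varphi(X)$. Define
$$\psi_c(Q,\varphi)=\begin{cases}0,&Q<q-c\xi,\\(\varphi-\tau)_+,&|Q-q|\le c\xi,\\\varphi-\tau,&Q>q+c\xi.\end{cases}$$
The three facts give
$$\mathrm{FDR}(\tau)-\tau\le\mathbb E\,\psi_6\big(Q(X),\varphi(X)\big)+O(\xi).\tag{10}$$

**Step 3: A ghost sample.** Let $X'$ be an independent copy of $X$. Put $t^*=t_K(X)$, $T_i'=f_i^X(X_i')$ and $h=8K\eta\le8\xi^7$. Let
$$I=I(X,X')=\{i:\min(T_i,T_i')\le t^*\}.$$
Let $\mathcal G$ be the event that

1. $|I|\le4K$;
2. no $T_i$ or $T_i'$ is within $h$ of $t^*$;
3. no two ghost scores $T_i',T_j'\le t^*$ are within $h$ of each other.

We show that $\Pr(\mathcal G^c)=O(\xi)$.

For condition 1, Lemma 2 with relative error $1$ shows that more than $2K$ of the $T_i$ fall below $t^*$ with probability $O(\xi)$. Given $X$, Chebyshev's inequality bounds the corresponding probability for the $T_i'$ by $1/K$.

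Condition 2 is vacuous if $t^*=\infty$. Otherwise, let $X^{(i)}$ be $X$ with $X_i$ replaced by $X_i'$. By (6), $|T_i-t^*|\le h$ implies
$$|f_i^{X^{(i)}}(X_i)-t_K(X^{(i)})|\le h+2\eta.$$
This event has the same probability as $|T_i'-t^*|\le h+2\eta$. By (5), these probabilities sum to $O(hK)$, which also covers the ghost scores.

For condition 3, put $u_i=F_i^X(t^*)$, so that $\sum_iu_i\le K$. By Assumption 3, for $i\ne j$,
$$\Pr\big(T_i'\le t^*,\ T_i'-h\le T_j'\le T_i'\mid X\big)\le h\,u_iu_j.$$
The total is at most $hK^2=8\eta K^3\le8\xi$.

**Step 4: Exchanging the top of the ranking.** Obtain $(Y,Y')$ from $(X,X')$ by exchanging the coordinates in $I$. On $\mathcal G$ we have $d(X,Y)\le4K$, so the score functions and the cut each move by at most $h/2$.

By condition 2, each of the $2N$ observations stays on the same side of the cut. In particular, $I(Y,Y')=I(X,X')$. By condition 3, the ranking of $Y$ below its cut is the ranking of the ghost scores below $t^*$, with the same labels and signs. Thus $\varphi(Y)=\varphi'$ on $\mathcal G$, where $\varphi'$ is the FDP of the filter on that ghost list.

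For each fixed set $D$, exchanging the coordinates in $D$ preserves measure and maps $\mathcal G\cap\{I=D\}$ into $\{I=D\}$. These images are disjoint, so their union has probability $\Pr(\mathcal G)$. For every measurable $\Psi$ with $|\Psi|\le1$, it follows that
$$\mathbb E\Psi(X)\le\mathbb E[\Psi(Y)\mathbf 1_{\mathcal G}]+\Pr(\mathcal G^c).\tag{11}$$

Also, $|Q(X)-Q(Y)|\le\xi$ on $\mathcal G$. Indeed, for $t\ge t_K(X)$, the point $t'=t+h/2$ satisfies $t'\ge t_K(Y)$ and $n^Y(t')\ge n^X(t)$, while
$$\bar A^Y(t')\le\bar A^X(t+h)\le\bar A^X(t)+(e^h-1)n^X(t).$$
So $Q(Y)\le Q(X)+e^h-1\le Q(X)+\xi$, and the reverse inequality is symmetric. Hence $\psi_6(Q(Y),\varphi(Y))\le\psi_7(Q(X),\varphi')$ on $\mathcal G$. By (10) and (11),
$$\mathrm{FDR}(\tau)-\tau\le\mathbb E\,\psi_7\big(Q(X),\varphi'\big)+O(\xi).$$

**Step 5: Conclusion.** Given $X$, the ghost scores are almost surely distinct. Condition further on these scores and on the ghost signs of the signals. By Assumption 1, the ghost list is then a fixed list. By (8) and Definition 1,
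$$\mathbb E[\varphi'\mid X]\le\tau,\qquad\mathbb E[(\varphi'-\tau)_+\mid X]\le\kappa(\tau).$$
Consequently,
$$\mathrm{FDR}(\tau)\le\tau+\kappa(\tau)\Pr\big(|Q(X)-q|\le7\xi\big)+O(\xi).$$

Put $\tau_*=Q(X)/(1-Q(X))\in[0,\infty]$. The map $u\mapsto u/(1-u)$ is $16$-Lipschitz on $[0,3/4]$, so $|Q(X)-q|\le7\xi$ implies $|\tau_*-\tau|\le112\xi$. This proves (3). Then (4) follows from $\kappa(\tau)\le\tau/2$ and Fubini's theorem. ∎

## Appendix C. Proofs of the Lower Bounds

In both constructions $X_i=(S_i,U_i)$, where $U_i$ is uniform and independent of $S_i$. Nulls have fair signs and signals have deterministic signs. Scores have the form $T_i=o_i(X)+\log U_i$, with a fitted offset $o_i$. Assumptions 1 and 3 then hold, and Assumption 2 says that each $o_i$ is $\eta$-Lipschitz in Hamming distance.

With probability at least $1-1/N$, all $\log U_i$ lie in $[-2\log N,0]$. We can therefore make groups of hypotheses appear in a prescribed order, with probability $1-o(1)$, by giving them widely spaced base offsets.

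We also use Doob's inequality for reverse martingales in this form: for a nonnegative exchangeable sequence with mean $m$, some running average reaches $y$ with probability at most $m/y$.

### C.1 Proof of Theorem 2

Fix a list $\mathcal L$ as in Definition 1 and a number $\gamma\in(0,1)$. Let $\varphi$ be the FDP of the filter on $\mathcal L$ alone. Put
$$n=\lfloor\tau N/6\rfloor,\qquad n'=\lceil\gamma n\rceil,\qquad P=\big\lceil\big((1-\tau)n+n'/2\big)/\tau\big\rceil.$$

**Step 1: The instance.** Arrange the hypotheses in this order:

1. the entries of $\mathcal L$, one by one;
2. a barrier of $\lceil\sqrt n\rceil$ negative signals;
3. a group of $2n$ nulls;
4. a mixed group of $P$ positive and $n'$ negative signals;
5. the remaining hypotheses, as negative signals.

A threshold is admissible exactly when $D=\tau R-A-1\ge0$. Let $D_0$ be the value of $D$ computed from groups 1–3, and put
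$$M=\lfloor D_0+\tau P\rfloor+1+\mathbf 1\{\varphi>\tau\}.$$
This depends only on the null signs, and one sign changes it by at most $3$. Also, $M=n'/2+O_P(\sqrt n)$.

Let $U_{(1)}\le\dots\le U_{(n')}$ be the ordered uniforms of the negative signals in group 4. Lower the offsets of the positive signals in that group by $\Delta=-\log U_{(M)}$. All other offsets are constant.

**Step 2: Making the learner stable.** Let $\mathcal O$ be the set on which $n'/4<M<3n'/4$, $U_{(M)}>1/8$, and
$$|\log U_{(M+j)}-\log U_{(M)}|<\eta|j|/3\qquad(0<|j|\le n'/8).$$
The variables $i\log(U_{(i+1)}/U_{(i)})$ are independent standard exponentials, and are independent of $M$. Given $M$ in the stated range, all relevant indices satisfy $i\ge n'/8$. By Doob's inequality, the displayed condition fails with probability at most $48/(\eta n')$. Since $\eta N\to\infty$, we have $\Pr(\mathcal O)\to1$.

Suppose $x,y\in\mathcal O$ and $d(x,y)=r\le n'/24$. Each changed coordinate moves $M$ by at most three, or shifts the order statistics by at most one rank. So the order statistic selected under $y$ lies between those of ranks $M(x)\pm3r$ under $x$, and $|\Delta(x)-\Delta(y)|\le\eta r$. For $r>n'/24$ the same bound holds for large $N$, because $0\le\Delta\le\log8$ on $\mathcal O$.

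Replace $\Delta$ by its extension $\inf_{y\in\mathcal O}\{\Delta(y)+\eta\,d(x,y)\}$. This is $\eta$-Lipschitz and equals $\Delta$ on $\mathcal O$. It is upper semicontinuous, hence measurable, because $\mathcal O$ is open and $\Delta$ is continuous there. It ignores the data of the positive signals, so the learner is leave-one-out. As $\Pr(\mathcal O)\to1$, it suffices to analyze the original $\Delta$.

**Step 3: The FDP.** Condition on the signs and on $U_{(M)}$. After subtracting the base offset and exponentiating, the scores of the $P$ positive signals and of the $M-1$ lowest negative signals in group 4 are i.i.d. uniform on $(0,U_{(M)})$. They form a stretch in uniformly random order, followed only by negative signs. At the end of the stretch,
$$D=D_0+\tau P-(M-1).$$

If $\varphi\le\tau$, this value is nonnegative. All positive hypotheses are rejected, and
$$\mathrm{FDP}=\frac n{n+P}+o_P(1)=\frac\tau{1+\gamma/2}+o_P(1).$$

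If $\varphi>\tau$, the value is negative. A threshold inside the stretch can then be admissible only if some final segment of the stretch has a fraction of negative signs above $\tau/(1+\tau)$. By Doob's inequality, this has probability at most
$$\frac{1+\tau}\tau\cdot\frac{n'}P\le\frac{2\gamma}{1-\tau}+o(1).$$
In group 3, $D$ is a random walk with negative drift, started below $|\mathcal L|-\sqrt n$. It reaches zero with probability $o(1)$. Thresholds in the barrier add no rejections. Outside these exceptional events, the filter rejects what it would reject on $\mathcal L$ alone, so $\mathrm{FDP}=\varphi$.

Combining the two cases,
$$\liminf\mathrm{FDR}(\tau)\ge\mathbb E\max(\tau,\varphi)-\frac{3\gamma}{1-\tau}.$$
Since $\mathbb E\max(\tau,\varphi)=\tau+\mathbb E(\varphi-\tau)_+$, a diagonal choice of $\gamma$ and $\mathcal L$ finishes the proof. ∎

### C.2 Proof of Theorem 3

**Lemma 3.** Let $\rho\in(0,1)$ and let $n,r$ be positive integers. There are a set $\mathcal P\subseteq\{\pm1\}^n$ of density at least $(1+1/\rho)^{-2r}$ and a map $c:\mathcal P\to\{\pm1\}^n$ such that $d(x,c(x))\le\rho n$, and $c(x)=c(y)$ whenever $d(x,y)\le2r$.

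*Proof.* Order the cube uniformly at random and put $D=\lfloor\rho n\rfloor$. Let $c(x)$ be the first point within distance $D+2r$ of $x$, and let $\mathcal P=\{x:d(x,c(x))\le D\}$. If $x,y\in\mathcal P$ are within $2r$, then $c(x)$ and $c(y)$ each lie within $D+2r$ of both points. Hence they are equal.

Let $v(j)$ be the volume of a ball of radius $j$. Then $\Pr(x\in\mathcal P)=v(D)/v(D+2r)$. For $j\ge D$ we have $\binom n{j+1}\le\binom nj/\rho$, so $v(j+1)\le(1+1/\rho)v(j)$. Some ordering therefore gives the stated density. ∎

The map $c$ extends unambiguously to points within distance $r$ of $\mathcal P$: use its value at any point of $\mathcal P$ within that distance.

**Step 1: Parameters.** For $\rho\in(0,1/8)$, put
$$\beta=\lceil1+1/\rho\rceil,\qquad h=\frac a{4\log\beta},\qquad r=\lceil h/\eta\rceil+1,\qquad\Lambda=\frac{1-8\rho}{e^{-h}+8\rho}.$$
For fixed $a$, a small enough $\rho$ gives $\Lambda>1$, because $h/\rho\to\infty$ as $\rho\to0$. For large $a$, the choice $\rho=1/a$ gives $\Lambda\to\infty$. Fix such a $\rho$. Note that $r=O(\log\log N)$.

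**Step 2: The instance.** Use blocks $l=0,1,\dots,L$, in this order. Block $l$ contains $n_l=\lceil\sqrt N\rceil\beta^l$ nulls and
$$\big\lfloor(\tfrac12-3\rho)\,n_l\,(1-\phi)/\phi\big\rfloor$$
positive signals. Choose $L$ maximal with $n_L\le N^{3/4}$, so that $L\asymp\log N$. The remaining hypotheses are nulls and come last. The blocks before $l$ contain at most $\rho n_l$ nulls in total.

Apply Lemma 3 to the vector $x$ of null signs in each block. Let $x^i$ be $x$ with its $i$-th sign set to $+1$. Raise the offset of null $i$ above the base offset of its block by
$$\big(h+\eta-\eta\,d(x^i,\mathcal P)\big)_+\,\mathbf 1\{c_i(x^i)=-1\}.\tag{12}$$
The first factor vanishes when $d(x^i,\mathcal P)\ge r$, so (12) is well defined. It does not depend on $x_i$.

If the first factor is positive at one of two adjacent points, then both lie within $r$ of a common point of $\mathcal P$ and have the same value of $c$. Hence (12) is $\eta$-Lipschitz.

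**Step 3: Large rejection sets have FDP at least $\phi-o(1)$.** With probability $1-o(1)$, in every block the number of positive nulls is within $\rho n_l$ of $n_l/2$. A positive null is raised only if it disagrees with $c(x)$, which holds for at most $\rho n_l+r\le2\rho n_l$ indices. So at least $(\frac12-3\rho)n_l$ positive nulls keep the base offset, as do all signals.

The offsets depend only on the signs. Given the signs, the Dvoretzky–Kiefer–Wolfowitz inequality shows that, with probability $1-o(1)$, the counts of these two sets below every threshold are within $n_l^{2/3}$ of their expectations, in all blocks.

At any threshold in block $l\ge1$, the number of true rejections is then at most
$$\frac{1-\phi}\phi\,V(t)+o(n_l),$$
while $V(t)\ge(\frac12-3\rho)n_l/\beta$. Thus the FDP is at least $\phi-o(1)$, uniformly over thresholds beyond block $0$. The nulls placed last can only increase it.

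**Step 4: Some large set is admissible.** Call a block *exceptional* if its sign vector lies in $\mathcal P$. These events are independent, and each has probability at least
$$\beta^{-2r}\ge\beta^{-4}e^{-a/(2\eta)}\ge\beta^{-4}(\log N)^{-1/2}.$$
As $L\asymp\log N$, some block $l\ge1$ is exceptional with probability $1-o(1)$.

In the first such block, all but $\rho n_l$ of the negative nulls are raised by at least $h$. Each of these falls below the base offset with probability at most $e^{-h}$. Taking $t$ equal to that base offset, with probability $1-o(1)$,
$$1+A(t)\le2\rho n_l+e^{-h}(\tfrac12+\rho)n_l+o(n_l)\le(\tfrac12e^{-h}+4\rho)n_l,$$
and
$$R(t)\ge(\tfrac12-4\rho)\,n_l/\phi.$$
This threshold is admissible for every $\tau\ge\phi/\Lambda$. The filter stops there or later, and Step 3 completes the proof. ∎

## Appendix D. The Kernel Estimator

**Proof of Proposition 1.** With the identity kernel, (2) separates over hypotheses. For $m_i=1$ we have $P_1(0)>1/2>P_1(1)$. Hence $\hat\alpha_i<\bar\alpha$ when $k_i=0$, and $\hat\alpha_i>\bar\alpha$ when $k_i=1$. All folded counts are zero, so every positive hypothesis precedes every negative one. The filter rejects all positive hypotheses as soon as there are at least $1/\tau$ of them, which has probability tending to one. ∎

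**Proof of Corollary 2.** Each loss in (2) is convex in $\alpha_i$. On $[c_0,1-c_0]$, its derivative has absolute value
$$\frac{|P_0-P_1|}{\alpha P_0+(1-\alpha)P_1}\le\frac1{c_0}.$$
We use the argument of [11]. Let $\hat g$ and $\hat g'$ be the minimizers for two data sets differing in count $j$. The constraint set is convex and is the same for both. Adding the two strong convexity inequalities gives
$$2\lambda\|\hat g-\hat g'\|_{\mathcal H}^2\le\frac2{c_0}\big|(\hat g-\hat g')(\mathrm{loc}_j)\big|\le\frac2{c_0}\|\hat g-\hat g'\|_{\mathcal H}.$$
Every $\hat\alpha_i$ therefore changes by at most $1/(c_0\lambda)$. The logit is $(2/c_0)$-Lipschitz on $[c_0,1-c_0]$, so the score functions in (1) change by at most $2/(c_0^2\lambda\sigma)$. This is Assumption 2. Assumptions 1 and 3 were verified in Section 3.2. ∎
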